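# Cube-Root Rates without Linearization: A Short Proof for Multi-Category CDF Estimation under Asymmetric Local Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the consistency theorem of Hu & Liu (2026) for estimating subdistribution functions from censored, locally randomized reports. For the inverted maximum likelihood estimator, we obtain the $n^{-1/3}$ rates in $L_1(G)$ and $L_2(G)$ for every target distribution and every threshold distribution $G$. When the target densities are comparable to a positive threshold density, we obtain the uniform rate $(\log n/n)^{1/3}$ outside a shrinking neighborhood of the right endpoint. Capping the total CDF extends this rate to the whole interval when the censoring probability does not depend on the category, as in Hu and Liu's algorithm. Without a boundary correction, the uniform claim is false. The proof rests on one martingale bound and one deterministic inequality. It needs no metric entropy, preliminary consistency or linearization, and its bounds hold at every sample size.

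## 1. Introduction

Local privacy asks respondents to randomize their answers before anyone collects them. When only large values of a numerical attribute are sensitive, much of this randomization can be avoided. In the protocol of Hu & Liu (2026), each respondent compares a private value with a random threshold. A category label is released only if the value does not exceed the threshold, and even then it is sometimes withheld. The joint distribution of value and label is recovered by maximum likelihood.

The main guarantee for this procedure, their Theorem 2, gives cube-root rates in $L_1$, $L_2$ and, under density conditions and up to a logarithm, the supremum norm. Its proof reduces the problem to current status data with competing risks and then cites the rate theory for that model. Nearly all the work lies in the cited theory. The estimated curves are coupled through the probability of a censored report, so the max–min formula for a single isotonic regression does not apply to them.

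We show that the coupling can be bounded directly. The optimality conditions produce one residual per report type. Each residual has an explicit upper bound, and the residuals sum to zero, so each also has a lower bound. This gives the uniform rate. The integrated rates come from a separate short calculation on the level sets of the likelihood.

### 1.1. Related works

Groeneboom, Maathuis & Wellner (2008a, Theorem 4.1) proved the $n^{-1/3}$ Hellinger rate for the competing risks estimator. They combined Hellinger consistency, the bracketing entropy of monotone functions and a general rate theorem for empirical processes.

Malov (2021) obtained the uniform rate on intervals that stop before the total CDF reaches its limit. His proof starts from the Hellinger rate and local consistency, linearizes the optimality conditions, and controls four remainder terms by empirical process bounds. Following Groeneboom et al. (2008a), it then treats the sum of the curves through an analysis of their jump points, returns to the individual curves, and ends with a covering argument. Hu & Liu (2026) rely on both papers. The proof below uses none of these rate results, and its uniform bound does not depend on its integrated bound.

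Several of our ingredients have precedents.

- Our multiplier equations are a form of the characterization in Groeneboom et al. (2008a, Proposition 2.6).
- The closest antecedent of our deterministic inequality is in Groeneboom et al. (2008b, Propositions 2.4–2.5 and Corollary 2.6). For the Gaussian limit process, they sum over causes to show that a common correction term is nonnegative. We borrow this idea and develop it into an exact finite-sample bound.
- The error term in that bound is of the kind studied by Kiefer & Wolfowitz (1976) and Durot & Lopuhaä (2014).
- Analyzing a monotone estimator one level at a time goes back at least to Groeneboom (1985). Kur, Dagan & Rakhlin (2019) use level sets for other shape constraints.
- For a single isotonic regression, Zhang (2002) obtains risk bounds by martingale methods, and Yang & Barber (2019) obtain uniform bounds from interval averages.

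Boundary inconsistency is also familiar for a single monotone curve (Woodroofe & Sun, 1993; Durot, Kulikov & Lopuhaä, 2012).

### 1.2. Outline

Section 2 lists the standard facts we use. Section 3 defines the reports and the estimators. Section 4 states the theorem and compares it with the original formulation, and Section 5 concludes. The complete proof is in Appendix A. Appendix B gives three examples that show where the original formulation must be made precise.

## 2. Preliminaries

### 2.1. Notation

For $x\in\mathbb R^K$, write $x_+=\sum_{k=1}^Kx_k$. Inequalities between vectors are coordinatewise. For a matrix, $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are the operator norms induced by the corresponding vector norms. For a measure $\nu$ on $[0,1]$, we abbreviate $\nu([0,t])$ to $\nu(t)$. Throughout, $n\ge2$ and

$$\delta=\delta_n=(\log n/n)^{1/3}.$$

### 2.2. Standard Tools

We use three classical facts.

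1. **Doob's inequality.** A nonnegative martingale $(L_j)$ of mean one satisfies $\mathbb P(\max_jL_j\ge x)\le1/x$ for $x>0$.
2. **The Poisson median.** If $N$ is Poisson with integer mean $n$, then $\mathbb P(N\ge n)\ge1/2$ and $\mathbb P(N\le n)\ge1/2$ (see Choi, 1994).
3. **Lagrange multipliers.** Suppose a function is maximized under finitely many affine constraints and is differentiable near the maximizer. Then the Lagrangian is stationary there for some multipliers. The multipliers of the inequality constraints are nonnegative and vanish when the constraint is slack.

## 3. Methodology

### 3.1. Problem Formulation

A respondent holds $(X,Y)\in[0,1]\times\{1,\dots,K\}$. The target is $\mathbf F=(F_{01},\dots,F_{0K})$, where $F_{0k}(t)=\mathbb P(X\le t,Y=k)$. The respondent receives a threshold $T\sim G$ on $[0,1]$, independent of $(X,Y)$.

### 3.2. Data Collection

The report $Z$ takes values in $\{1,\dots,K+1\}$, and $K+1$ means "censored". If $X>T$, then $Z=K+1$. If $X\le T$ and $Y=j$, then $Z=k$ with probability $\mathcal L_{kj}$ for $k\le K$, and $Z=K+1$ otherwise. The $K\times K$ matrix $\mathcal L$ is nonnegative, has column sums at most one, and is assumed invertible.

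The functions $p_k(t)=\mathbb P(Z=k\mid T=t)$ satisfy

$$\mathbf p=(p_1,\dots,p_K)=\mathcal L\mathbf F,\qquad p_{K+1}=1-p_+.$$

Hu and Liu write $\mathbf F^\star$ for $\mathbf p$. We call $\mathcal L$ *balanced* if all its columns have the same sum $\rho$. Their asymmetrically censored randomized response (ACRR) is balanced, with $\mathcal L=\rho I_K$ and $\rho=1-e^{-\epsilon}$.

Given independent copies $(T_i,Z_i)$, $i\le n$, put

$$V_k(I)=\frac1n\#\{i:T_i\in I,\ Z_i=k\},\qquad \mu_k(I)=\mathbb EV_k(I)=\int_Ip_k\,dG,\qquad G_n=\sum_{k=1}^{K+1}V_k.$$

### 3.3. Recovering the Distribution

Let $\mathcal P$ consist of the tuples $\mathbf q=(q_1,\dots,q_K)$ of nonnegative, nondecreasing, right-continuous functions on $[0,1]$ with $q_{K+1}:=1-q_+\ge0$. The first $K$ coordinates are set to zero for $t<0$. Let $\widehat{\mathbf p}$ be any measurable maximizer over $\mathcal P$ of

$$\ell(\mathbf q)=\sum_{k=1}^{K+1}\int\log q_k\,dV_k .$$

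The maximum is finite and attained, since $\ell$ is upper semicontinuous in finitely many bounded values and is finite at $q_k\equiv1/(K+1)$. The *inverted estimator* is $\widehat{\mathbf F}=\mathcal L^{-1}\widehat{\mathbf p}$.

For balanced $\mathcal L$, let $\tau=\inf\{t\in[0,1]:\widehat F_+(t)>1\}$, with $\inf\emptyset=\infty$. A *capped estimator* $\check{\mathbf F}$ equals $\widehat{\mathbf F}$ before $\tau$ and is constant from $\tau$ on. We consider two choices of this constant.

- The **left cap** uses $\widehat{\mathbf F}(\tau-)$. For ACRR, this is the output of Algorithm 1 of Hu & Liu (2026).
- The **exact cap** uses the first point with coordinate sum one on the segment from $\widehat{\mathbf F}(\tau-)$ to $\widehat{\mathbf F}(\tau)$. It exists because $\widehat F_+(\tau-)\le1\le\widehat F_+(\tau)$.

## 4. Asymptotic properties

The integrated bounds need no regularity. The uniform bound needs the target to increase at a rate comparable to that of $G$.

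**Definition 1.** For $\mathbf h=(h_1,\dots,h_K)$, set $\|\mathbf h\|_{r,G}^r=\sum_{k\le K}\int|h_k|^r\,dG$. *Condition (D)* holds if $G$ has a positive density $g$ on $[0,1]$ and each $F_{0k}$ has a density $f_{0k}$ with $\kappa\le f_{0k}/g\le1/\kappa$, for some $\kappa\in(0,1]$.

Positive continuous densities on $[0,1]$ satisfy (D), but continuity is not required.

**Theorem 1.** *In the model of Section 3, the following hold, with $C$ depending only on $K$ and $\kappa$.*

*(a) For arbitrary $\mathbf F$ and $G$,*

$$\mathbb E\|\widehat{\mathbf F}-\mathbf F\|_{1,G}\le26K\sqrt{K+1}\,\|\mathcal L^{-1}\|_\infty\,n^{-1/3},$$

$$\mathbb E\|\widehat{\mathbf F}-\mathbf F\|_{2,G}\le26\sqrt{K+1}\,\|\mathcal L^{-1}\|_2\,n^{-1/3}.$$

*(b) Assume (D) and let $t_n=G^{-1}(1-\delta_n)$. With probability at least $1-8(K+1)/n$,*

$$\sup_{t\in[0,1]}\|\widehat{\mathbf F}(t\wedge t_n)-\mathbf F(t)\|_\infty\le C\|\mathcal L^{-1}\|_\infty\,n^{-1/3}\log^{1/3}n.$$

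*(c) Assume (D) and let $\mathcal L$ be balanced. For either cap, with the same probability,*

$$\sup_{t\in[0,1]}\|\check{\mathbf F}(t)-\mathbf F(t)\|_\infty\le C\|\mathcal L^{-1}\|_\infty\,n^{-1/3}\log^{1/3}n.$$

*(d) Let $\mathcal L$ be balanced. The bounds in (a), multiplied by $1+\sqrt K$, hold for the exact cap with arbitrary $\mathbf F$ and $G$. Multiplied by $C$, they hold for the left cap under (D).*

These are the three rates of Hu & Liu (2026, Theorem 2), in finite-sample form and with constants independent of the mechanism. Their $L_2$ bound is written with $\lambda_{\max}(\mathcal L^{-1})$. This equals $\|\mathcal L^{-1}\|_2$ when $\mathcal L$ is symmetric positive definite, and for any other fixed $\mathcal L$ the choice of factor does not affect an $\mathcal O_p$ statement. For ACRR, all these factors equal $1/(1-e^{-\epsilon})$.

**Remark 1.** The original statement uses one symbol for the capped estimator of its algorithm and the uncapped estimator of its proof. The two must be distinguished. Appendix B shows that the uniform claim fails without a boundary correction, and that the integrated claims can fail for the left cap when $G$ has atoms. It also shows that "positive density" must exclude unbounded densities, as the original proof does by using continuous differentiability.

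Under (D), the output of their algorithm satisfies all three bounds. The exact cap satisfies all three and needs (D) only for the uniform one. Their algorithm is specified for ACRR only. For unbalanced mechanisms, our boundary correction is the one in (b).

**Remark 2.** If $\mathcal L=I_K$, the cap is never active. Under (D), part (c) then gives the uniform rate for the ordinary competing risks estimator on all of $[0,1]$. This includes the endpoint where $F_+=1$, which Theorem 3.1 of Malov (2021) excludes.

## 5. Conclusion and Future Work

The rates in Theorem 1 follow from elementary properties of the likelihood. The level sets of each estimated curve are nested intervals, which gives the integrated bounds. The residuals of the optimality conditions sum to zero, which gives the uniform bound under (D).

We have not treated the pointwise limit laws in Theorems 3 and 4 of Hu & Liu (2026). It would be interesting to know whether a local form of Lemma 2 below shortens their proofs, and whether the lower bound on $f_{0k}/g$ can be removed.

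## References

Choi, K. P. (1994). On the medians of gamma distributions and an equation of Ramanujan. *Proc. Amer. Math. Soc.* 121, 245–251.

Durot, C., Kulikov, V. N. & Lopuhaä, H. P. (2012). The limit distribution of the $L_\infty$-error of Grenander-type estimators. *Ann. Statist.* 40. arXiv:1111.5934.

Durot, C. & Lopuhaä, H. P. (2014). A Kiefer–Wolfowitz type of result in a general setting, with an application to smooth monotone estimation. *Electron. J. Statist.* 8. arXiv:1308.0417.

Groeneboom, P. (1985). Estimating a monotone density. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II.

Groeneboom, P., Maathuis, M. H. & Wellner, J. A. (2008a). Current status data with competing risks: Consistency and rates of convergence of the MLE. *Ann. Statist.* 36, 1031–1063.

Groeneboom, P., Maathuis, M. H. & Wellner, J. A. (2008b). Current status data with competing risks: Limiting distribution of the MLE. *Ann. Statist.* 36, 1064–1089.

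Hu, Q. & Liu, Y. (2026). Censoring with plausible deniability: Asymmetric local privacy for multi-category CDF estimation. *ICML*, PMLR 306.

Kiefer, J. & Wolfowitz, J. (1976). Asymptotically minimax estimation of concave and convex distribution functions. *Z. Wahrsch. Verw. Gebiete* 34, 73–85.

Kur, G., Dagan, Y. & Rakhlin, A. (2019). Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.

Malov, S. V. (2021). Uniform convergence rate of nonparametric maximum likelihood estimator for the current status data with competing risks. *Statistics* 55. Numbering follows arXiv:1909.06164.

Woodroofe, M. & Sun, J. (1993). A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. *Statist. Sinica* 3, 501–515.

Yang, F. & Barber, R. F. (2019). Contraction and uniform convergence of isotonic regression. *Electron. J. Statist.* 13. arXiv:1706.01852.

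Zhang, C.-H. (2002). Risk bounds in isotonic regression. *Ann. Statist.* 30, 528–555.

## A. Proof of main results

Sections A.1–A.4 concern $\widehat{\mathbf p}$ for a general $\mathbf p\in\mathcal P$. The mechanism enters only in Section A.5.

### A.1. A maximal inequality

An *upper interval* is a set $[0,1]\cap(t,\infty)$ or $[0,1]\cap[t,\infty)$ with $t\in\mathbb R$. The following bound, proved by the standard Poissonization argument, is our only probabilistic estimate.

**Lemma 1.** *Fix $k\le K+1$, $\lambda\in(0,1]$ and an upper interval $U$. Let*

$$M=\sup_H\big\{|(V_k-\mu_k)(H\triangle U)|-\lambda\mu_k(H\triangle U)\big\},$$

*where $H$ ranges over upper intervals. Then $\mathbb P(M>z)\le8e^{-n\lambda z}$ for $z\ge0$. Hence $\mathbb EM\le8/(n\lambda)$.*

*Proof.* Every upper interval is a pointwise limit of upper intervals with rational $t$, so it suffices to consider finitely many $H$. The sets $H\triangle U$ form two chains, according as $H\subset U$ or $H\supset U$. Fix one chain $J_1\subset\dots\subset J_m$ and one value $\theta=\pm\lambda$. Let $A$ be the event that

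$$\theta(V_k-\mu_k)(J_j)-\lambda^2\mu_k(J_j)>\lambda z\quad\text{for some }j.$$

Extend the sample to an infinite i.i.d. sequence, and take an independent Poisson variable $N$ of mean $n$. Let $\Pi(J)=\#\{i\le N:T_i\in J,\ Z_i=k\}$. These counts are independent on disjoint sets and Poisson with means $n\mu_k(J)$. Therefore

$$L_j=\exp\{\theta\Pi(J_j)-(e^\theta-1)n\mu_k(J_j)\}$$

is a martingale of mean one.

The event $\{\theta(N-n)\ge0\}$ is independent of $A$, has probability at least $1/2$, and implies $\theta\Pi\ge\theta nV_k$. Since $e^\theta-1\le\theta+\lambda^2$, this event and $A$ together imply $\max_jL_j>e^{n\lambda z}$. Doob's inequality gives $\mathbb P(A)\le2e^{-n\lambda z}$. Sum over the two chains and the two signs. ∎

### A.2. The integrated bound

**Proposition 1.** *For every $\mathbf p\in\mathcal P$ and every $G$,*

$$\mathbb E\sum_{k=1}^{K+1}\int\big(\sqrt{\widehat p_k}-\sqrt{p_k}\big)^2dG\le169(K+1)\,n^{-2/3}.$$

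*Proof.* Put $\eta=n^{-1/3}$, $u_k=p_k\vee\eta^2$, $\widehat u_k=\widehat p_k\vee\eta^2$, and

$$B_k=\int\log\frac{\widehat u_k}{u_k}\,dV_k-\int(\widehat u_k-u_k)\,dG.$$

The functions $(p_k+\eta^2)/(1+(K+1)\eta^2)$ define an element of $\mathcal P$. Comparing its likelihood with that of $\widehat{\mathbf p}$ shows that the first integrals sum to at least $-(K+1)\eta^2$. Also, $\sum_{k\le K+1}(\widehat u_k-u_k)\le(K+1)\eta^2$. Hence

$$\sum_{k=1}^{K+1}B_k\ge-2(K+1)\eta^2.\tag{1}$$

Fix $k$, and write $r=\sqrt{p_k}$ and $\widehat r=\sqrt{\widehat p_k}$. The sets $\{r>y\}$ and $\{\widehat r>y\}$ are both upper intervals or, when $k=K+1$, both complements of upper intervals. So one contains the other, and

$$\mathbf 1\{\widehat r>y\}-\mathbf 1\{r>y\}=\sigma_y\mathbf 1_{J_y},$$

where $J_y$ is their symmetric difference and $\sigma_y=\pm1$. Integrating this identity over $y\in[\eta,1]$ against $2\,dy/y$ gives $\log(\widehat u_k/u_k)$. Integrating it against $2y\,dy$ gives $\widehat u_k-u_k$. Thus

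$$B_k=\int_\eta^1\sigma_y\big[V_k(J_y)-y^2G(J_y)\big]\frac{2\,dy}{y}.\tag{2}$$

Let $M_y$ be the variable of Lemma 1 with $\lambda=\eta/(2y)\le1/2$ and $U=\{r>y\}$. For $k=K+1$, take the complement of this set instead; complementing both sets leaves $J_y$ unchanged. Since $n\eta^3=1$, we have $\mathbb EM_y\le16y\eta^2$.

On $J_y$ we have $\sigma_y(r^2-y^2)=-|r^2-y^2|$. Therefore

$$\begin{aligned}\sigma_y\big[V_k(J_y)-y^2G(J_y)\big]&\le M_y+\int_{J_y}\big(\lambda r^2-|r^2-y^2|\big)\,dG\\&\le M_y+\frac y2\int_{J_y}\big(\eta-|r-y|\big)\,dG.\end{aligned}$$

The second line uses $\lambda r^2\le\lambda y^2+\frac12|r^2-y^2|$ and $|r^2-y^2|\ge y|r-y|$.

For fixed $t$, the levels $y\in[\eta,1]$ with $t\in J_y$ form an interval of length $d_k(t)=|\widehat r(t)\vee\eta-r(t)\vee\eta|$, lying on one side of $r(t)$. The integral of $\eta-|r(t)-y|$ over this interval is at most

$$\eta d_k-\tfrac12d_k^2\le\eta^2-\tfrac14d_k^2.$$

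Substituting in (2) and using Fubini's theorem gives

$$\mathbb EB_k\le33\eta^2-\tfrac14\,\mathbb E\int d_k^2\,dG.$$

By (1), $\mathbb E\sum_k\int d_k^2\,dG\le140(K+1)\eta^2$. Finally, $|\widehat r-r|\le d_k+\eta$, so the claim follows from Minkowski's inequality and $\sqrt{140}+1<13$. ∎

### A.3. A deterministic inequality

For $k\le K$, define

$$\Gamma_k=\sup_{s,t\in[0,1]}\big\{V_k(t)-V_k(s)-p_k(t)[G_n(t)-G_n(s)]\big\}\ge0.$$

Set $\Gamma_{K+1}=0$ and $\Gamma=\sum_k\Gamma_k$. These quantities do not involve the estimator.

**Lemma 2.** *Suppose the thresholds are distinct and positive. For every $k\le K+1$ and every nonempty interval $I\subset[0,1]$,*

$$G_n(I)\,\inf_I\widehat p_k\le V_k(I)+\Gamma.$$

*Proof.* Order the sample so that $0=:T_0<T_1<\dots<T_n$. For $i\ge1$, write $q_k(i)=\widehat p_k(T_i)$ and $v_k(i)=V_k(\{T_i\})$. Set $q_k(0)=0$ for $k\le K$, and $q_{K+1}(0)=1$.

**Step 1: multipliers.** The array $q$ maximizes $n^{-1}\sum_i\log q_{Z_i}(i)$ under the following constraints.

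| Constraint | Range | Multiplier |
|---|---|---|
| $\sum_{k\le K+1}q_k(i)=1$ | $1\le i\le n$ | $w_i\in\mathbb R$ |
| $q_{K+1}(i)\ge0$ | $1\le i\le n$ | $\beta_i\ge0$ |
| $q_k(i+1)\ge q_k(i)$ | $k\le K,\ 0\le i<n$ | $s_k(i)\ge0$ |

The coordinates that appear in the objective are positive at the maximizer, so the objective is smooth there. With $s_k(n)=0$ and $0/0=0$, stationarity reads

$$\frac{v_k(i)}{q_k(i)}-w_i=s_k(i)-s_k(i-1)\quad(k\le K),\qquad w_i=\frac{v_{K+1}(i)}{q_{K+1}(i)}+\beta_i.$$

In particular, $w_i\ge0$.

Put $R_k=q_ks_k$ for $k\le K$, $R_{K+1}=0$, and $R=\sum_kR_k\ge0$. Multiply the $k$th equation by $q_k(i)$. Slackness gives $q_k(i)s_k(i-1)=R_k(i-1)$ and $\beta_iq_{K+1}(i)=0$, so

$$v_k(i)=q_k(i)w_i+R_k(i)-R_k(i-1)\qquad(k\le K+1).$$

Summing over $k$ yields $1/n=w_i+R(i)-R(i-1)$. Hence, for every $c\in\mathbb R$ and $0\le a\le b\le n$,

$$(V_k-cG_n)\big((T_a,T_b]\big)=\sum_{a<i\le b}(q_k(i)-c)\,w_i+(R_k-cR)(b)-(R_k-cR)(a).\tag{3}$$

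**Step 2: residuals.** Define $Q_k=R_k-q_kR$, so that $\sum_{k\le K+1}Q_k=0$. We claim that $Q_k(i)\le\Gamma_k$ for all $k$ and $i$. This is clear for $k=K+1$, because $R\ge0$. It is also clear for $i=0$, because $Q_k(0)=0$.

Otherwise, let $c=q_k(i)$, and let $a+1,\dots,b$ be the maximal run of indices in $\{1,\dots,n\}$ that contains $i$ and on which $q_k=c$. Then $R_k(a)=R_k(b)=0$, by slackness or by the conventions $q_k(0)=s_k(n)=0$. Apply (3) to the pairs $(a,i)$ and $(i,b)$. For both $j=a$ and $j=b$, this gives

$$Q_k(i)+cR(j)=V_k(T_i)-V_k(T_j)-c\,[G_n(T_i)-G_n(T_j)].$$

Choose $j=a$ if $c\ge p_k(T_i)$, and $j=b$ otherwise. With this choice, replacing $c$ by $p_k(T_i)$ can only increase the right side. Since $cR(j)\ge0$, the claim follows.

The residuals sum to zero, so the upper bounds imply lower bounds:

$$\Gamma_k-\Gamma\le Q_k(i)\le\Gamma_k\qquad(k\le K+1,\ 0\le i\le n).\tag{4}$$

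**Step 3: intervals.** If $I$ contains no threshold, there is nothing to prove. Otherwise, let $T_{a+1},\dots,T_b$ be the thresholds in $I$, and take $c=\min_{a<i\le b}q_k(i)\ge\inf_I\widehat p_k$. The sum in (3) is then nonnegative.

If $k\le K$, then $q_k(a)\le c\le q_k(b)$. So the remaining terms of (3) are at least $Q_k(b)-Q_k(a)$, which is at least $-\Gamma$ by (4).

If $k=K+1$, then $c=q_{K+1}(b)$. The remaining terms equal $Q_{K+1}(b)+cR(a)$, which is again at least $-\Gamma$.

In both cases $V_k(I)-cG_n(I)\ge-\Gamma$. ∎

### A.4. The uniform bound

**Proposition 2.** *Let $G$ be uniform on $[0,1]$. Suppose that, for some $\alpha>0$,*

$$\alpha\,p_k(1)(t-s)\le p_k(t)-p_k(s)\le(t-s)/\alpha\qquad(k\le K,\ 0\le s<t\le1).\tag{5}$$

*With probability at least $1-8(K+1)/n$, we have $|\widehat p_k-p_k|\le C\delta$ on $[\delta,1-\delta]$ for all $k\le K+1$. Here $C$ depends only on $K$ and $\alpha$.*

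*Proof.* Apply Lemma 1 with $\lambda=\delta$ and $z=2\delta^2$ to each $k\le K+1$ and each $U=[j/n,1]$, $0\le j<n$. Since $n\delta^3=\log n$, all the bounds $M\le z$ hold outside an event of probability at most $8(K+1)/n$. We work outside that event.

Every interval $I$ is the difference of two nested intervals starting at some $j/n$, the smaller of length at most $1/n\le\delta$. Hence

$$|(V_k-\mu_k)(I)|\le\delta\mu_k(I)+6\delta^2.$$

Summing over $k$ gives $\big|G_n(I)-|I|\big|\le\delta|I|+6(K+1)\delta^2$. So for all intervals $I$, all $k\le K+1$ and all $c\in[0,1]$,

$$\Big|(V_k-cG_n)(I)-\int_I(p_k(u)-c)\,du\Big|\le\delta\big(\mu_k(I)+c|I|\big)+6(K+2)\delta^2.\tag{6}$$

We first bound $\Gamma$. For $k\le K$ and $h=|t-s|$, (5) gives

$$\int_s^t(p_k(u)-p_k(t))\,du\le-\tfrac12\alpha\,p_k(1)h^2,$$

whichever of $s$ and $t$ is larger. By (6) with $c=p_k(t)$,

$$\Gamma_k\le p_k(1)\sup_{h\ge0}\big(2\delta h-\tfrac12\alpha h^2\big)+6(K+2)\delta^2\le C\delta^2.$$

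Now let $|I|=\delta$ and $c=\inf_I\widehat p_k$. The thresholds are almost surely distinct and positive, so Lemma 2 and (6) give $\int_I(p_k-c)\,du\ge-C\delta^2$. Therefore

$$\inf_I\widehat p_k\le\sup_Ip_k+C\delta.$$

For $t\in[\delta,1-\delta]$, take $I=[t,t+\delta]$ if $k\le K$, and $I=[t-\delta,t]$ if $k=K+1$. By monotonicity and the upper bound in (5),

$$\widehat p_k(t)-p_k(t)\le C\delta\qquad(k\le K+1).$$

These $K+1$ differences sum to zero, so each is also at least $-KC\delta$. ∎

### A.5. Proof of Theorem 1

**Part (a).** For $x,y\in[0,1]$, we have $|x-y|\le2|\sqrt x-\sqrt y|$. Proposition 1 and Jensen's inequality give

$$\mathbb E\|\widehat{\mathbf p}-\mathbf p\|_{2,G}\le26\sqrt{K+1}\,n^{-1/3}.$$

Part (a) follows because every $\mathbf h$ satisfies

$$\|\mathcal L^{-1}\mathbf h\|_{1,G}\le K\|\mathcal L^{-1}\|_\infty\|\mathbf h\|_{2,G},\qquad\|\mathcal L^{-1}\mathbf h\|_{2,G}\le\|\mathcal L^{-1}\|_2\|\mathbf h\|_{2,G}.\tag{7}$$

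**Part (b).** Under (D), the map $t\mapsto G(t)$ is an increasing homeomorphism of $[0,1]$. This change of variable preserves the likelihood, the caps and the norms. Whenever (D) holds, we may therefore assume that $G$ is uniform and that each $F_{0k}$ has difference quotients in $[\kappa,1/\kappa]$.

The $k$th row sum of $\mathcal L$ lies between $p_k(1)$ and $K$, so (5) holds with $\alpha=\kappa/K$. We claim that, on the event of Proposition 2,

$$|\widehat p_k(t\wedge(1-\delta))-p_k(t)|\le C\delta\qquad(k\le K,\ t\in[0,1]).\tag{8}$$

This is trivial if $\delta>1/2$. Otherwise, Proposition 2 covers $[\delta,1-\delta]$. For $t<\delta$, we have $0\le p_k(t)\le p_k(\delta)\le C\delta$ because $p_k(0)=0$, and hence also $0\le\widehat p_k(t)\le\widehat p_k(\delta)\le C\delta$. For $t>1-\delta$, use the Lipschitz bound in (5). Applying $\mathcal L^{-1}$ to (8) proves (b).

**Part (c).** Put $\check{\mathbf p}=\mathcal L\check{\mathbf F}$. Since $\mathcal L$ is balanced, $\widehat p_+=\rho\widehat F_+$ and $p_+(1)=\rho$. For either cap,

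$$\check p_+\le\widehat p_+\wedge\rho\ \text{ on }[0,1],\qquad\widehat{\mathbf p}(\tau-)\le\check{\mathbf p}(t)\le\widehat{\mathbf p}(t)\ \text{ for }t\ge\tau.\tag{9}$$

By (8), monotonicity and the Lipschitz bound, the following hold on all of $[0,1]$:

$$\widehat p_k\ge p_k-C\delta\quad(k\le K),\qquad\widehat p_+\wedge\rho\le p_++C\delta.\tag{10}$$

If $\tau\le1$, then $\widehat p_+(\tau)\ge\rho$, so (10) gives $p_+(1)-p_+(\tau)\le C\delta$. Thus each $p_k$ varies by at most $C\delta$ on $[\tau,1]$. Since $p_k$ is continuous, for $t\ge\tau$ we get

$$\check p_k(t)\ge\widehat p_k(\tau-)\ge p_k(\tau)-C\delta\ge p_k(t)-2C\delta.$$

So on all of $[0,1]$, each of the $K$ differences $\check p_k-p_k$ is at least $-2C\delta$. By (9) and (10), their sum is at most $C\delta$. Each is therefore at most $2KC\delta$ in absolute value. Applying $\mathcal L^{-1}$ proves (c).

**Part (d).** Write $\mathbf e=\widehat{\mathbf p}-\mathbf p$. By (7), it suffices to bound $\|\check{\mathbf p}-\mathbf p\|_{2,G}$ by the stated multiple of $\|\mathbf e\|_{2,G}$. Only $t\ge\tau$ needs attention.

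For the exact cap, the vector $\widehat{\mathbf p}(t)-\check{\mathbf p}(t)$ is nonnegative and has sum $\widehat p_+(t)-\rho\le e_+(t)$. Hence

$$\|\check{\mathbf p}(t)-\mathbf p(t)\|_2\le(1+\sqrt K)\|\mathbf e(t)\|_2,$$

with no assumption on $\mathbf F$ or $G$.

For the left cap, assume (D), take $G$ uniform, and let $h=1-\tau$. On $[\tau,1]$ we have $e_+(t)\ge\rho-p_+(t)\ge\rho\kappa(1-t)$. Squaring and integrating gives

$$\rho^2h^3\le C\|\mathbf e\|_{2,G}^2.$$

For $t\in[\tau,1)$, we have $t-h<\tau$, so (9) gives $\widehat p_k(t-h)\le\check p_k(t)\le\widehat p_k(t)$. Also, $p_k(t)-p_k(t-h)\le p_+(t)-p_+(t-h)\le\rho Kh/\kappa$. Therefore

$$|\check p_k(t)-p_k(t)|\le|e_k(t)|+|e_k(t-h)|+\rho Kh/\kappa,$$

where $\mathbf e=0$ on the negative axis. Squaring, summing over $k$ and integrating over $[\tau,1)$ gives $\|\check{\mathbf p}-\mathbf p\|_{2,G}\le C\|\mathbf e\|_{2,G}$. ∎

## B. Examples for Remark 1

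All three examples use ACRR with $0<\rho<1$. In the last two, $\widehat{\mathbf p}$ is the usual step function that jumps only at thresholds.

**The uncapped estimator is not uniformly consistent.** Assume (D). With probability tending to $\rho$, the report at the largest threshold is some $k\le K$. In that case $\widehat p_+=1$ at that threshold, since otherwise raising $\widehat p_k$ there would increase the likelihood. Then $\widehat F_+(1)=1/\rho>1=F_+(1)$.

**The left cap can fail when $G$ has atoms.** Let $K=1$ and $T\equiv1$. Then $\widehat p_1(1)$ is a binomial proportion with mean $\rho$, and it exceeds $\rho$ with probability tending to $1/2$. On that event the left cap returns $0$ at $t=1$, so its $L_1(G)$ and $L_2(G)$ errors equal one.

**Positivity of the densities is not enough.** Let $K=1$, let $G$ be uniform, and let $F_{01}(t)=t^{1/4}$. Capped or not, the estimator vanishes before the smallest threshold $T_{(1)}$. Its uniform error is therefore at least $T_{(1)}^{1/4}$, which is of exact order $n^{-1/4}$ in probability.
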